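\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\xf}{\hat{x}_{\mathrm{f}}}
\newcommand{\xc}{\hat{x}_{\mathrm{c}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short reliability proof for two-stage model reduction in optimal control, with a corrected adjoint constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note gives a short and self-contained proof of the a posteriori error bound of Kleikamp and Renelt for the final time adjoint state in fully reduced linear-quadratic optimal control. The setting is theirs: time-varying systems with bounded operators on Hilbert spaces, an invertible mass operator, and a known bound on the inverse of the operator that determines the final time adjoint. The proof rests on one conserved quantity of the optimality system. Differentiating it once gives an exact formula for the error, and the bound follows by taking norms. The constant in the adjoint part of the estimator has to bound the adjoint evolution. The original constant does so if the mass operator commutes with the state operator, in particular if it is the identity, and then we obtain the original statement unchanged. For general mass operators a two-dimensional example shows that the original statement is false, and we prove it with this one constant corrected.
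\end{abstract}

\section{Introduction}
In a linear-quadratic optimal control problem that penalizes the state only at the final time, the whole solution is determined by one vector, the final time adjoint state. If the problem has to be solved for many parameters, it is natural to approximate this vector by a reduced order model. One then needs an error bound that can be evaluated without solving the full problem.

Reduced bases for final time adjoint states go back to~\cite{LZ}, and residual bounds for the penalized problem were proved in~\cite{KLM}. In~\cite{FIV} the dynamical systems are reduced as well. Kleikamp and Renelt~\cite{KR} constructed an error estimator for such a two-stage reduction, building on the bounds for reduced dynamics in~\cite{HO}. Its reliability is their main theorem~\cite[Theorem~2]{KR}, and we know of no other proof of it. The later bounds in~\cite{KLMu} for the final time adjoint and in~\cite[Corollary~6]{KV} for the control require full order solves. The route to a fully reduced bound indicated in~\cite[Remark~7]{KV} passes, as in~\cite{KR}, through separate estimators for state and adjoint.

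The argument in~\cite{KR} follows the error through the optimality system one equation at a time. It derives a linear equation for the final time adjoint, bounds the error by the residual of this equation, and splits the residual into three parts. Three error equations are then solved and estimated, for the uncontrolled state, the adjoint and the controlled state. A bound for the error in the control links the last two.

The present note makes two contributions. First, it replaces this chain by a single application of the product rule to a quantity $\Psi(T,t)x(t)+\Lambda_t\varphi(t)$ that is constant along exact solutions. None of the lemmas of~\cite{KR} and none of the bounds of~\cite{HO,KLM} is assumed. The underlying device, pairing an approximate solution with a solution of a dual problem, is classical. It is the method of adjoints for two-point boundary value problems~\cite{GL} and the basis of dual weighted residual estimates~\cite{Es,BR}. What we add is the observation that, applied to state and adjoint together, it produces the whole estimator at once.

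Second, we correct one constant. In~\cite{KR} a bound $C_1$ for the primal evolution is also used as a bound for the adjoint evolution. This is justified if the mass operator $E$ commutes with the state operator. For general $E$ the theorem as printed is false, so that it cannot be proved literally. We prove it for every invertible $E$ with a bound $C_\ad$ for the adjoint evolution in that place. Whenever $C_1$ is such a bound, our statement is exactly that of~\cite{KR}.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:rom} recalls the reduced model and its estimator. The proof is in Section~\ref{sec:proof}. Section~\ref{sec:constant} discusses the adjoint constant and gives the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Linear time-varying systems and optimal control}\label{sec:setting}
We work in the setting of~\cite[Section~2]{KR}. All data and constants may depend on a parameter $\mu$. The error bound concerns one parameter at a time, so we fix $\mu$ and omit it.

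\subsection{The control problem and its optimality system}
Let $X$, $U$ and $Y$ be real Hilbert spaces. We identify each of them with its dual. The Riesz maps written out in~\cite{KR} are isometries, so no norm is changed by this. Let $E\in\mathcal{L}(X)$ be invertible, write $E^{-*}\coloneqq(E^*)^{-1}$, and let
\[
A\in L^\infty([0,T];\mathcal{L}(X)),\qquad B\in L^\infty([0,T];\mathcal{L}(U,X)),\qquad C\in\mathcal{L}(X,Y),\qquad M\coloneqq C^*C.
\]
Trajectories belong to $H\coloneqq H^1([0,T];X)$, and differential equations hold almost everywhere. Given $x^0,x^T\in X$, one minimizes
\[
\mathcal{J}(u)=\frac12\norm{C(x(T)-x^T)}^2+\frac12\int_0^T\langle u,Ru\rangle\dd t,\qquad E\dot x=Ax+Bu,\quad x(0)=x^0,
\]
over $u\in L^2([0,T];U)$. The weight $R(t)$ is self-adjoint and positive-definite with $R,R^{-1}\in L^\infty([0,T];\mathcal{L}(U))$, so that $\mathcal{J}$ is finite and strongly convex as in~\cite{KR}. The optimal triple $(x^*,u^*,\varphi^*)$ is the solution of
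\begin{gather}
E\dot x=Ax+Bu,\qquad u=-R^{-1}B^*\varphi,\qquad -E^*\dot\varphi=A^*\varphi,\label{eq:system}\\
x(0)=x^0,\qquad E^*\varphi(T)=M(x(T)-x^T).\label{eq:boundary}
\end{gather}
The error bound only uses these equations. For completeness, Appendix~\ref{app} verifies that they have exactly one solution and that it minimizes $\mathcal{J}$.

The Gramian $\Lambda\in\mathcal{L}(X)$ is defined by $\Lambda q\coloneqq-x(T)$, where $(x,u,\varphi)$ solves~\eqref{eq:system} with $x(0)=0$ and $\varphi(T)=q$. As in~\cite{KR}, we assume that $E^*+M\Lambda$ is invertible and that
\begin{equation}\label{eq:gamma}
\norm{(E^*+M\Lambda)^{-1}}\leq\gamma.
\end{equation}

\subsection{Transition operators and constants}
We use one standard fact about linear differential equations~\cite[Chapter~III]{DK}. For $F\in L^\infty([0,T];\mathcal{L}(X))$, the problem $\dot Z=FZ$, $Z(0)=I$, has a unique Lipschitz solution. Its values are invertible, and $Z^{-1}$ is Lipschitz with derivative $-Z^{-1}F$. The transition operator from time $t_0$ to time $t_1$ is $Z(t_1)Z(t_0)^{-1}$.

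Let $\Psi(t_1,t_0)$ and $\Phi(t_1,t_0)$ be the transition operators of $E\dot x=Ax$ and of $-E^*\dot\varphi=A^*\varphi$, respectively. Then
\begin{equation}\label{eq:transition}
\partial_t\Psi(T,t)=-\Psi(T,t)E^{-1}A(t),\qquad \partial_t\Phi(s,t)=\Phi(s,t)E^{-*}A(t)^*.
\end{equation}
We put $K\coloneqq E^{-1}BR^{-1}B^*$ and choose constants such that, for almost all $0\leq s\leq t\leq T$,
\begin{equation}\label{eq:constants}
\norm{\Psi(t,s)}\leq C_1,\qquad \norm{K(t)}\leq C_2,\qquad \norm{\Phi(s,t)}\leq C_\ad.
\end{equation}
Such constants always exist. By continuity, the bounds on $\Psi$ and $\Phi$ hold for all $s\leq t$.

\section{The fully reduced model and its error estimator}\label{sec:rom}
The definitions in this section are taken from~\cite[Sections~3 and~5]{KR}. The primal and adjoint residuals are
\[
R^\pr[x,u]\coloneqq Ax+Bu-E\dot x,\qquad R^\ad[\varphi]\coloneqq A^*\varphi+E^*\dot\varphi.
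\]
The dynamics are reduced by Petrov-Galerkin projection. A reduced state takes values in a finite-dimensional space $\mathcal{V}_\pr$ and its residual is orthogonal to a test space $\mathcal{W}_\pr$. The spaces $\mathcal{V}_\ad$ and $\mathcal{W}_\ad$ play the same role for the adjoint, and the projected mass operators are assumed to be invertible. Let $P_\pr$ and $P_\ad$ be the projections onto $\mathcal{V}_\pr$ and $\mathcal{V}_\ad$.

An approximate final time adjoint $p$ from a further reduced space $\mathcal{X}^N\subset X$ comes with three trajectories in $H$:
\begin{itemize}
\item the reduced adjoint $\hat\varphi$ with $\hat\varphi(T)=P_\ad p$, which defines the control $\hat u\coloneqq-R^{-1}B^*\hat\varphi$;
\item the free reduced state $\xf$, with control $0$ and $\xf(0)=P_\pr x^0$;
\item the controlled reduced state $\xc$, with control $\hat u$ and $\xc(0)=0$.
\end{itemize}
In the notation of~\cite{KR} we have $\xf(T)=\hat\Psi^\pr(T,0)P_\pr x^0$ and $\xc(T)=-\hat\Lambda P_\ad p$. The components of the estimator are
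\begin{align*}
\hat\eta&\coloneqq\norm{M(\xf(T)+\xc(T)-x^T)-E^*p},\\
\Delta^\pr&\coloneqq C_1\norm{x^0-P_\pr x^0}+C_1\int_0^T\norm{E^{-1}R^\pr[\xf,0](t)}\dd t,\\
\Delta^\ad(s)&\coloneqq C_\ad\norm{p-P_\ad p}+C_\ad\int_s^T\norm{E^{-*}R^\ad[\hat\varphi](t)}\dd t,\\
\Delta^\Lambda&\coloneqq C_1C_2\int_0^T\Delta^\ad(s)\dd s+C_1\int_0^T\norm{E^{-1}R^\pr[\xc,\hat u](t)}\dd t.
\end{align*}
The fully reduced solution is the minimizer of $\hat\eta$ over $p\in\mathcal{X}^N$. The only difference from~\cite{KR} is in $\Delta^\ad$, where $C_1$ is written there in place of $C_\ad$.

\section{Reliability of the error estimator}\label{sec:proof}
We first exhibit the conserved quantity and then evaluate it on the error.

\subsection{A conserved quantity of the optimality system}
For $t\in[0,T]$ define
\begin{equation}\label{eq:weight}
\Lambda_t\coloneqq\int_0^t\Psi(T,s)K(s)\Phi(s,t)\dd s,\qquad\text{so that}\qquad\norm{\Lambda_t}\leq C_1C_2C_\ad\,t.
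\end{equation}
The \emph{defects} of a pair $(x,\varphi)\in H\times H$ are
\[
r\coloneqq E^{-1}Ax-K\varphi-\dot x,\qquad \rho\coloneqq E^{-*}A^*\varphi+\dot\varphi.
\]
They are linear in $(x,\varphi)$ and vanish for solutions of~\eqref{eq:system}.

\begin{lemma}[Conservation law with defects]\label{lem:conservation}
We have $\Lambda_T=\Lambda$, and every pair $(x,\varphi)\in H\times H$ with defects $r,\rho$ satisfies
\begin{equation}\label{eq:conservation}
x(T)+\Lambda\varphi(T)=\Psi(T,0)x(0)+\int_0^T\big(\Lambda_t\rho(t)-\Psi(T,t)r(t)\big)\dd t.
\end{equation}
\end{lemma}
\begin{proof}
Writing $\Phi(s,t)=\Phi(s,0)\Phi(0,t)$ in~\eqref{eq:weight} and using~\eqref{eq:transition}, we find $\dot\Lambda_t=\Psi(T,t)K+\Lambda_tE^{-*}A^*$. Hence
\[
\frac{d}{dt}\big(\Psi(T,t)x+\Lambda_t\varphi\big)
=\Psi(T,t)\big(\dot x-E^{-1}Ax+K\varphi\big)+\Lambda_t\big(\dot\varphi+E^{-*}A^*\varphi\big)
=\Lambda_t\rho-\Psi(T,t)r.
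\]
Since $\Lambda_0=0$, integration gives~\eqref{eq:conservation} with $\Lambda_T$ in place of $\Lambda$. For a solution of~\eqref{eq:system} with $x(0)=0$ this reads $\Lambda_T\varphi(T)=-x(T)$, which is the definition of $\Lambda$.
\end{proof}

\subsection{The a posteriori error bound}

\begin{theorem}[{Reliability for the fully reduced model; cf.~\cite[Theorem~2]{KR}}]\label{thm:main}
In the setting of Section~\ref{sec:setting}, let $\gamma$, $C_1$, $C_2$ and $C_\ad$ satisfy~\eqref{eq:gamma} and~\eqref{eq:constants}. Then, for every $p\in\mathcal{X}^N$,
\begin{equation}\label{eq:main}
\norm{\varphi^*(T)-p}\leq\gamma\big(\norm{M}\Delta^\pr+\hat\eta+\norm{M}\Delta^\Lambda\big).
\end{equation}
\end{theorem}
\begin{proof}
Put $\hat x\coloneqq\xf+\xc$ and $w\coloneqq x^*(T)-\hat x(T)+\Lambda(\varphi^*(T)-p)$. The terminal condition in~\eqref{eq:boundary} can be written as
\begin{equation}\label{eq:terminal}
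(E^*+M\Lambda)(\varphi^*(T)-p)=\big[M(\hat x(T)-x^T)-E^*p\big]+Mw.
\end{equation}
The bracket has norm $\hat\eta$, so by~\eqref{eq:gamma} it suffices to show $\norm{w}\leq\Delta^\pr+\Delta^\Lambda$.

Let $r,\rho$ be the defects of $(\hat x,\hat\varphi)$. The pair $(x^*-\hat x,\varphi^*-\hat\varphi)$ has defects $-r,-\rho$, and Lemma~\ref{lem:conservation} applied to it gives
\begin{equation}\label{eq:w}
w=\Psi(T,0)(x^0-\hat x(0))+\int_0^T\Psi(T,t)r\dd t-\Lambda_T(p-\hat\varphi(T))-\int_0^T\Lambda_t\rho\dd t.
\end{equation}
Taking norms with~\eqref{eq:constants} and~\eqref{eq:weight} yields
\begin{equation}\label{eq:wbound}
\norm{w}\leq C_1\Big(\norm{x^0-\hat x(0)}+\int_0^T\norm{r}\dd t\Big)+C_1C_2C_\ad\Big(T\norm{p-\hat\varphi(T)}+\int_0^Tt\,\norm{\rho}\dd t\Big).
\end{equation}
Here $r=E^{-1}R^\pr[\xf,0]+E^{-1}R^\pr[\xc,\hat u]$ and $\rho=E^{-*}R^\ad[\hat\varphi]$. The second summand in~\eqref{eq:wbound} equals $C_1C_2\int_0^T\Delta^\ad(s)\dd s$ by Fubini's theorem. The triangle inequality for $r$ therefore bounds the right-hand side by $\Delta^\pr+\Delta^\Lambda$.
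\end{proof}

\begin{remark}[Comparison with the original proof]
Lemma~\ref{lem:conservation} takes over the work of Lemmas~1--3 of~\cite{KR} and of the Gramian estimate inside the proof of their Theorem~2. The step that both proofs share is the inversion of $E^*+M\Lambda$, which is their Lemma~4. We never estimate the error of the state, the adjoint or the control along the trajectory, and we never compare the full and the reduced Gramian. The nested time integral in $\Delta^\Lambda$ simply reflects the bound $\norm{\Lambda_t}\leq C_1C_2C_\ad\,t$.
\end{remark}

\begin{remark}[Arbitrary approximations]\label{rem:arbitrary}
Equations~\eqref{eq:terminal} and~\eqref{eq:w} represent the error exactly. Neither they nor~\eqref{eq:wbound} use how the approximations were obtained. They hold for all $p\in X$ and $\hat x,\hat\varphi\in H$, for instance for piecewise linear interpolants of time-discrete solutions. For the fully reduced model, the bound obtained from~\eqref{eq:terminal} and~\eqref{eq:wbound} is never larger than~\eqref{eq:main}, and it needs one primal residual instead of two.
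\end{remark}

\section{The constant in the adjoint estimator}\label{sec:constant}
This section is not needed for the proof of Theorem~\ref{thm:main}. It shows when the choice $C_\ad=C_1$ made in~\cite{KR} is admissible, and that it cannot be made in general.

\subsection{Admissible choices}

\begin{lemma}[Transition operator of the adjoint system]\label{lem:adjoint}
We have $\Phi(s,t)=(E\Psi(t,s)E^{-1})^*$. Hence $C_\ad=\norm{E}\norm{E^{-1}}C_1$ always satisfies~\eqref{eq:constants}. If $E$ commutes with $A(t)$ for almost all $t$, then so does $C_\ad=C_1$.
\end{lemma}
\begin{proof}
If $E\dot x=Ax$ and $-E^*\dot\varphi=A^*\varphi$, then $\langle Ex,\varphi\rangle$ has derivative zero. Comparing its values at $s$ and $t$ gives $\Psi(t,s)^*E^*=E^*\Phi(s,t)$, which is the formula. In the commuting case $E\Psi(\cdot,s)E^{-1}$ and $\Psi(\cdot,s)$ solve the same initial value problem, so $\Phi(s,t)=\Psi(t,s)^*$.
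\end{proof}

The estimator of~\cite{KR} is thus reliable as printed if $E=I$. This includes finite element systems in which $X$ carries the inner product of the mass matrix, since the mass matrix is then the Riesz map. For any invertible $E$, the printed formulas remain valid if $C_1$ is chosen large enough to bound both $\Psi$ and $\Phi$.

\subsection{A counterexample for the uncorrected constant}
The proof of~\cite[Lemma~3]{KR} propagates the adjoint error with $\Psi^*$, without the conjugation by $E$. The following double integrator shows that this affects the theorem itself. Let $X=Y=\mathbb{R}^2$ be Euclidean with standard basis $e_1,e_2$, let $U=\mathbb{R}$, $T=1$, $R=1$, $C=I$, and
\[
E=\begin{pmatrix}1&0\\0&29\end{pmatrix},\qquad A=\begin{pmatrix}0&0\\29&0\end{pmatrix},\qquad B=e_1,\qquad x^0=0,\qquad x^T=-29e_2.
\]
Then $K=e_1e_1^\top$ and
\[
\Psi(t,s)=\begin{pmatrix}1&0\\t-s&1\end{pmatrix},\qquad
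\Phi(s,t)=\begin{pmatrix}1&29(t-s)\\0&1\end{pmatrix},\qquad
\Lambda=WE,\quad W=\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix}.
\]
The matrix $W$ is positive-definite, $E^*+M\Lambda=(I+W)E$, and $\norm{E^{-1}}=1$. Therefore $\gamma=1$, $C_1=2$ and $C_2=1$ meet all requirements of~\cite{KR}. Substitution shows that~\eqref{eq:system} and~\eqref{eq:boundary} are solved by
\[
x^*(t)=\begin{pmatrix}12t^2-18t\\4t^3-9t^2\end{pmatrix},\qquad u^*(t)=24t-18,\qquad \varphi^*(t)=\begin{pmatrix}18-24t\\24/29\end{pmatrix}.
\]

Take $\mathcal{V}_\pr=\mathcal{W}_\pr=\mathbb{R}^2$, $\mathcal{V}_\ad=\mathcal{W}_\ad=\operatorname{span}(e_1)$, $\mathcal{X}^N=\operatorname{span}(e_2)$ and $p=e_2$. This is allowed, since~\cite[Section~5.1]{KR} expressly does not require $\mathcal{X}^N\subset\mathcal{V}_\ad$. All three reduced trajectories vanish, and so do their residuals. We get $\hat\eta=0$, so $p$ is even the fully reduced solution. Moreover $\Delta^\pr=0$ and $\Delta^\Lambda=2C_\ad$. With $C_1=2$ in place of $C_\ad$, the right-hand side of~\eqref{eq:main} equals $4$, whereas
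\[
\norm{\varphi^*(1)-p}=\norm{(-6,\,-5/29)^\top}>6.
\]

\section{Conclusion and outlook}\label{sec:conclusion}
The reliability of the estimator of Kleikamp and Renelt follows from one conservation law and the terminal condition. This holds for every invertible mass operator, provided that the constant in the adjoint estimator bounds the adjoint evolution, and this proviso cannot be dropped. The exact representation in~\eqref{eq:terminal} and~\eqref{eq:w} also shows that the defects enter the error only through $M\Psi(T,t)$ and $M\Lambda_t$. Bounding these products directly is one way to approach the output-oriented improvement of the estimator suggested in~\cite{KR}. We have not studied its numerical effect.

\begin{thebibliography}{99}
\bibitem{BR} R.~Becker and R.~Rannacher. An optimal control approach to a posteriori error estimation in finite element methods. \emph{Acta Numerica} 10 (2001), 1--102.

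\bibitem{DK} Ju.~L.~Daleckii and M.~G.~Krein. \emph{Stability of Solutions of Differential Equations in Banach Space}. American Mathematical Society, 1974.

\bibitem{Es} D.~Estep. A posteriori error bounds and global error control for approximation of ordinary differential equations. \emph{SIAM J. Numer. Anal.} 32 (1995), 1--48.

\bibitem{FIV} G.~Fabrini, L.~Iapichino and S.~Volkwein. Reduced-order greedy controllability of finite dimensional linear systems. \emph{IFAC-PapersOnLine} 51(2) (2018), 296--301.

\bibitem{GL} T.~R.~Goodman and G.~N.~Lance. The numerical integration of two-point boundary value problems. \emph{Math. Tables Aids Comput.} 10 (1956), 82--86.

\bibitem{HO} B.~Haasdonk and M.~Ohlberger. Efficient reduced models and a posteriori error estimation for parametrized dynamical systems by offline/online decomposition. \emph{Math. Comput. Model. Dyn. Syst.} 17 (2011), 145--161.

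\bibitem{KV} M.~Kartmann and S.~Volkwein. Optimality-based control space reduction for high-dimensional control spaces. arXiv:2510.14479.

\bibitem{KLM} H.~Kleikamp, M.~Lazar and C.~Molinari. Be greedy and learn: efficient and certified algorithms for parametrized optimal control problems. arXiv:2307.15590.

\bibitem{KLMu} H.~Kleikamp, M.~Lazar and J.~R.~Mu\~noz. Overcoming slow Kolmogorov width decay in parametric optimal control via neural network surrogates. arXiv:2607.13226.

\bibitem{KR} H.~Kleikamp and L.~Renelt. Two-stage model reduction approaches for the efficient and certified solution of parametrized optimal control problems. arXiv:2408.15900. All statements about this paper refer to the version of August 2024.

\bibitem{LZ} M.~Lazar and E.~Zuazua. Greedy controllability of finite dimensional linear systems. \emph{Automatica} 74 (2016), 327--340.
\end{thebibliography}

\appendix
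\section{Solvability and optimality of the optimality system}\label{app}
The facts below are standard, see also~\cite[Theorem~1 and Lemma~1]{KR}. For each $q\in X$, system~\eqref{eq:system} has exactly one solution with $x(0)=x^0$ and $\varphi(T)=q$, obtained by solving first for $\varphi$ and then for $x$. Lemma~\ref{lem:conservation} gives $x(T)=\Psi(T,0)x^0-\Lambda q$. The terminal condition in~\eqref{eq:boundary} thus reads
\[
(E^*+M\Lambda)q=M(\Psi(T,0)x^0-x^T),
\]
and it holds for exactly one $q$. Let $(x^*,u^*,\varphi^*)$ be the corresponding solution.

Given $v\in L^2([0,T];U)$, let $E\dot z=Az+Bv$ with $z(0)=0$. Then $\frac{d}{dt}\langle Ez,\varphi^*\rangle=\langle Bv,\varphi^*\rangle=-\langle v,Ru^*\rangle$. Integration and~\eqref{eq:boundary} give
\[
\langle z(T),M(x^*(T)-x^T)\rangle+\int_0^T\langle v,Ru^*\rangle\dd t=0.
\]
The left-hand side is the part of $\mathcal{J}(u^*+v)$ that is linear in $v$. Consequently
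\[
\mathcal{J}(u^*+v)-\mathcal{J}(u^*)=\frac12\norm{Cz(T)}^2+\frac12\int_0^T\langle v,Rv\rangle\dd t,
\]
which is positive unless $v=0$. Hence $u^*$ is the unique minimizer of $\mathcal{J}$.

\end{document}
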